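\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,enumitem}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\textsc{Boundary Attainment and Uniqueness for Degenerate Hamilton--Jacobi--Bellman Equations on Continuum Percolation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
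\maketitle

{\renewcommand{\thefootnote}{}
\footnotetext{\textit{AMS Subject Classification:} 35F21, 35K65, 49L25, 60J60, 82B43}
\footnotetext{\textit{Keywords:} degenerate diffusions, continuum percolation, boundary attainment, comparison principle, non-uniqueness, integral test}}

\begin{quote}\small
Abstract: Let $a$ be a bounded Lipschitz diffusion matrix which vanishes off the infinite cluster of a continuum percolation model and which, on the cluster, is positive definite with locally Lipschitz divergence. Bazaes, Mielke and Mukherjee showed that square-integrable controls cannot push the associated diffusion to the boundary, and that the value function is a viscosity solution of a Hamilton--Jacobi--Bellman equation with no boundary condition.

We consider convex Hamiltonians with two-sided growth bounds in the norm $\|p\|_a$ and a local Lipschitz bound in space. We prove that the value function is a classical solution, and that it is the smallest solution of linear growth. It is the only one exactly when no control of finite cost reaches the boundary; otherwise there are infinitely many. Uniqueness always holds for growth $\|p\|_a^\alpha$ with $1<\alpha\le2$.

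If the cluster is not dense and $a$ is comparable to the $\beta$-th power of the distance to the boundary, $1\le\beta<2$, an explicit integral test decides the alternative for subquadratic costs. Uniqueness then fails for every $\alpha>2$. For $\beta=1$ and growth $\|p\|_a^2(\log\log\|p\|_a)^\gamma$, $\gamma\ge0$, it holds if and only if $\gamma\le1$. For scalar $a$ we also extend non-attainment to all pathwise locally integrable controls.
\end{quote}

\tableofcontents

\section{Introduction}

\subsection{Background}

Let $D$ be the infinite cluster of a continuum percolation model. Let $a$ be a Lipschitz matrix field which is positive definite in $D$ and zero elsewhere, and put $\sigma=\sqrt{2a}$. Bazaes, Mielke and Mukherjee \cite{BMM1} studied the controlled diffusion
\begin{equation}\label{sde}
X_t=x+\int_0^t\sigma(X_s)\dd B_s+\int_0^t(\dv a)(X_s)\dd s+\int_0^t a(X_s)c_s\dd s .
\end{equation}
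Their first main theorem says that $X$ stays in $D$ if $E\int_0^T|c_s|^2\dd s<\infty$. They deduce that the value function of the control problem is a viscosity solution of
\begin{equation}\label{hjb}
\partial_tu=\dv(a\nabla u)+H(x,\nabla u)\quad\text{in }(0,T)\times D,
\qquad u(0,\cdot)=f,
\end{equation}
where nothing is prescribed on $\partial D$ (see Remark \ref{rem:norm} for the normalization). Their Hamiltonian is convex in $p$ and grows like $\|p\|_a^\alpha$, where $\|p\|_a^2=p\cdot a(x)p$.

Two questions remain. How singular must a control be in order to reach $\partial D$? And does \eqref{hjb} determine its solution? The questions are linked, because a control costs about $\int\|c_s\|_a^{\alpha'}\dd s$, where $\alpha'=\alpha/(\alpha-1)$. Controls of finite cost need not be square integrable, so the theorem of \cite{BMM1} does not cover all controls that the equation can see. If one of them reaches the boundary, a reward placed there can be felt inside the cluster.

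We show that this is the only obstruction to uniqueness, and we locate the threshold at which it appears when $a$ degenerates like a power of the distance to the boundary.

\subsection{Outline of the results}

Powers are too coarse to describe the threshold. We therefore measure the cost of a control by $\int\Phi(\|c_s\|_a)\dd s$, where $\Phi$ is a \emph{gauge}: a convex function whose growth lies between two powers larger than one. We call $\Phi$ \emph{confining} if, almost surely, a path that reaches $\partial D$ in finite time has infinite cost. Precise definitions are in Section \ref{sec:diffusion}. Let $\delta$ be the distance to the boundary, truncated at $1$, and put
\begin{equation}\label{test}
I_1(\Phi)=\int_\e^\infty\frac{\Phi(s)}{s^3\log s}\dd s,
\qquad
I_\beta(\Phi)=\int_\e^\infty\frac{\Phi(s)}{s^3}\dd s\quad(1<\beta<2).
\end{equation}
Assumptions \ref{A} and \ref{H} below cover the quenched hypotheses of \cite{BMM1} on $a$ and $H$.

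\begin{theorem}[Non-attainment beyond square integrability]
Assume \ref{A}. The gauges $s^{\alpha'}$ with $1<\alpha\le2$ are confining. Suppose that, on bounded sets, $a$ is bounded below by a multiple of some power of $\delta$ and above by a multiple of $\delta^\beta$, with $1\le\beta<2$. Then every subquadratic gauge with $I_\beta(\Phi)=\infty$ is confining. For scalar $a$, without any such bounds, no pathwise locally integrable control reaches the boundary. See Theorem \ref{thm1}.
\end{theorem}

\begin{theorem}[Representation and the uniqueness alternative]
Assume \ref{A} and \ref{H}, and let $f$ be uniformly continuous. The value function is a classical solution of \eqref{hjb} and the smallest viscosity solution of linear growth. If the gauge in \ref{H} is confining, it is the only such solution. If not, there are infinitely many classical solutions of linear growth which attain $f$ uniformly. See Theorem \ref{thm2}.
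\end{theorem}

\begin{theorem}[Sharpness]
Assume \ref{A} and $\overline D\ne\R^d$. Suppose that $a$ is comparable to $\delta^\beta I$ on bounded sets, with $1\le\beta<2$. Then a subquadratic gauge is confining if and only if $I_\beta(\Phi)=\infty$. See Theorem \ref{thm3}.
\end{theorem}

The example constructed in \cite[Section 3.3]{BMM1} has $\beta=1$. For that example on the supercritical Boolean model, \eqref{hjb} is therefore uniquely solvable if and only if $\alpha\le2$. Moreover, on the same model uniqueness fails for \emph{every} $a$ and $H$ admitted by the homogenization theorem of \cite{BMM2}; see Remark \ref{rem:hom}.

\subsection{Continuum percolation and notation}

Let $d\ge2$, and let $\Omega$ be the space of locally finite subsets of $\R^d$. If $\bigcup_{y\in\omega}B_{1/2}(y)$, a union of open balls, has exactly one unbounded component, we call it $\mathcal C_\infty(\omega)$. Let $\Omega_0$ be the event that this component exists and contains $0$. For a law $\P$ on $\Omega$ with $\P(\Omega_0)>0$, write $\P_0=\P(\cdot\mid\Omega_0)$. The Boolean model is the case of a homogeneous Poisson process.

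Except in Theorem \ref{thm3}(iii), the results are deterministic. We fix $\omega\in\Omega_0$ and set
\[
D=\mathcal C_\infty(\omega),\qquad \delta(x)=\min\{1,\dist(x,\R^d\setminus D)\}.
\]
Locally, $\partial D$ lies in finitely many spheres. Hence
\begin{equation}\label{layer}
|\{x\in D\cap B_R:\delta(x)<r\}|\le C_Rr\qquad(0<r\le1).
\end{equation}
Smoothly truncating the regularized distance of \cite[Ch.~VI, Theorem 2]{St} gives $\rho\in C^\infty(D)$ with
\begin{equation}\label{rho}
C^{-1}\delta\le\rho\le\min\{1,C\delta\},\qquad|\nabla\rho|\le C,\qquad|\nabla^2\rho|\le C/\delta .
\end{equation}
We fix smooth bounded open sets $D_n$ with $\overline{D_n}\subset D_{n+1}$ and $\bigcup_nD_n=D$. An inequality holds \emph{on bounded sets} if it holds on each $D\cap B_R$, with constants that may depend on $R$. We write $\langle x\rangle=(1+|x|^2)^{1/2}$, and $q'=q/(q-1)$ for $q>1$.

\section{Main results}

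\subsection{Non-attainment of the boundary}\label{sec:diffusion}

\begin{enumerate}[label=\textbf{(A)}]
\item\label{A} The field $a$ of symmetric matrices is bounded and Lipschitz on $\R^d$. It vanishes outside $D$ and is positive definite at every point of $D$. Its divergence is locally Lipschitz in $D$.
\end{enumerate}

Let $\xi(x)$ and $|a(x)|$ be the smallest and the largest eigenvalue of $a(x)$. Put $\langle v,w\rangle_a=v\cdot aw$ and $\cL=\dv(a\nabla\,\cdot\,)$. Under \ref{A}, $\dv a$ is bounded, $|a|\le C\delta$, and $\sigma$ is locally Lipschitz in $D$. The fields $\rho^\beta I$ with $\beta\ge1$, extended by zero, satisfy \ref{A}.

\begin{definition}
A \emph{gauge} is a convex function $\Phi:[0,\infty)\to[0,\infty)$, vanishing exactly at $0$, such that for some $1<q\le2\le Q<\infty$,
\begin{equation}\label{gauge}
\lambda^q\Phi(s)\le\Phi(\lambda s)\le\lambda^Q\Phi(s)\qquad(\lambda\ge1,\ s\ge0).
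\end{equation}
It is \emph{subquadratic} if one can take $Q=2$. Its conjugate is $h(s)=\sup_{r\ge0}(rs-\Phi(r))$.
\end{definition}

Rescaling $r$ in the supremum gives the first pair of inequalities below, and the last one is Young's inequality:
\begin{equation}\label{conj}
\lambda^{Q'}h(s)\le h(\lambda s)\le\lambda^{q'}h(s)\quad(\lambda\ge1),
\qquad
|\langle c,p\rangle_a|\le\Phi(\|c\|_a)+h(\|p\|_a).
\end{equation}

Fix a filtered probability space satisfying the usual conditions, with probability $P$ and a $d$-dimensional Brownian motion $B$. A \emph{controlled path} from $x\in D$ is a triple $(X,c,\tau)$ with the following properties. The lifetime $\tau\in(0,\infty]$ is a stopping time. The control $c$ is progressively measurable, with $\int_0^t|c_s|\dd s<\infty$ for $t<\tau$. The process $X$ is continuous, adapted and $D$-valued on $[0,\tau)$, and solves \eqref{sde} there. Finally, on $\{\tau<\infty\}$ the set $X([0,\tau))$ lies in no compact subset of $D$. Thus the exit times $\tau_n$ from $D_n$ increase to $\tau$. Along a path, $\|c_s\|_a$ is computed with $a(X_s)$.

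By the usual localization for locally Lipschitz coefficients, each progressively measurable $c$ with paths in $L^1_{\rm loc}([0,\infty))$ determines a pathwise unique controlled path. Since $\sigma$ and $\dv a$ are bounded and $|ac|\le C\|c\|_a$, almost surely
\begin{equation}\label{limit}
\tau<\infty\ \text{ and }\int_0^\tau\|c_s\|_a\dd s<\infty
\quad\Longrightarrow\quad
\lim_{t\uparrow\tau}X_t\text{ exists and lies on }\partial D .
\end{equation}

\begin{definition}
A gauge $\Phi$ is \emph{confining} if every controlled path satisfies
\[
\int_0^\tau\Phi(\|c_s\|_a)\dd s=\infty\qquad\text{almost surely on }\{\tau<\infty\}.
\]
\end{definition}

\begin{theorem}\label{thm1}
Assume \ref{A}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Every gauge with $\liminf_{s\to\infty}\Phi(s)/s^2>0$ is confining.
\item Let $1\le\beta<2$ and $N<\infty$, and suppose that $C^{-1}\delta^N\le\xi\le|a|\le C\delta^\beta$ on bounded sets. Then every subquadratic gauge with $I_\beta(\Phi)=\infty$ is confining.
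\item If $|a|\le C\delta^2$ and $|\dv a|\le C\delta$ on bounded sets, every gauge is confining.
\item Suppose that $|a|\le C\xi$ on bounded sets, as is the case for scalar $a$. Then every controlled path has $\int_0^\tau|c_s|\dd s=\infty$ almost surely on $\{\tau<\infty\}$. Hence \eqref{sde} has a unique global strong solution in $D$ for every progressively measurable control with paths in $L^1_{\rm loc}([0,\infty))$.
\end{enumerate}
\end{theorem}

Part (i) with $\Phi(s)=s^2$ contains \cite[Theorem 2.1]{BMM1}. Part (iii) is a classical Lyapunov argument, included for completeness. Parts (ii) and (iv) are the substantial extensions. They allow controls with $\int\|c_s\|_a^2\dd s=\infty$, for which the Girsanov argument of \cite{BMM1} is not available.

\subsection{Hamilton--Jacobi--Bellman equation and the uniqueness alternative}

Let $\Phi$ be a gauge with conjugate $h$.

\begin{enumerate}[label=\textbf{(H)}]
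\item\label{H} The function $H:D\times\R^d\to\R$ is convex in $p$, and for some $A_0\ge1$,
\[
A_0^{-1}h(\|p\|_a)-A_0\le H(x,p)\le A_0h(\|p\|_a)+A_0 .
\]
For each compact $K\subset D$ and all $x,y\in K$,
\[
|H(x,p)-H(y,p)|\le C_K(1+h(|p|))|x-y| .
\]
\end{enumerate}

Hypotheses (H1)--(H2) of \cite{BMM1} imply \ref{H} with $\Phi(s)=s^{\alpha'}$. As in that paper, let $\mathbf C_t$ be the set of progressively measurable controls with $E\int_0^t|c_s|^2\dd s<\infty$. The Lagrangian and the value function are
\[
L(x,c)=\sup_p\big(\langle p,c\rangle_a-H(x,p)\big),\qquad
u(t,x)=\sup_{c\in\mathbf C_t}E\Big[f(X_t)-\int_0^tL(X_s,c_s)\dd s\Big].
\]

A \emph{subsolution} is an upper semicontinuous $w:[0,T)\times D\to\R$ such that $\partial_t\phi\le\cL\phi+H(x,\nabla\phi)$ at every point of $(0,T)\times D$ where $w-\phi$ has a local maximum, for $\phi\in C^{1,2}$. \emph{Supersolutions} are lower semicontinuous and defined symmetrically. We use the same terms on open subcylinders. For discontinuous functions, these definitions and the initial inequalities are to be applied to the semicontinuous envelopes. \emph{Linear growth} means $|w|\le C\langle x\rangle$.

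A \emph{regular solution} of \eqref{hjb} is a function $v\in C([0,T]\times D)\cap C^{1,2}((0,T]\times D)$ which solves the equation pointwise, such that $v-f$ is bounded and $\sup_D|v(t,\cdot)-f|\to0$ as $t\downarrow0$.

\begin{theorem}\label{thm2}
Assume \ref{A} and \ref{H}. Let $f:\R^d\to\R$ be uniformly continuous and let $T>0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The value function $u$ is a regular solution of \eqref{hjb}. Every supersolution $v$ of linear growth with $v(0,\cdot)\ge f$ satisfies $v\ge u$.
\item If $\Phi$ is confining, every subsolution $w$ of linear growth with $w(0,\cdot)\le f$ satisfies $w\le u$. In particular, $u$ is the unique viscosity solution of linear growth.
\item If $\Phi$ is not confining, \eqref{hjb} has infinitely many regular solutions. Moreover, from every $x\in D$ there is a controlled path with
\[
E\int_0^\tau\Phi(\|c_s\|_a)\dd s<\infty\qquad\text{and}\qquad P(\tau\le T)>0 .
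\]
\end{enumerate}
\end{theorem}

Thus uniqueness depends only on $a$ and on the growth class of $H$.

\begin{remark}\label{rem:norm}
The generator of \eqref{sde} with $c=0$ is $\cL$, which explains the form of \eqref{hjb}. The equation displayed in \cite{BMM1,BMM2} has $\frac12\cL$ in its place. Our assumptions and explicit criteria are unchanged when $a$ is replaced by $a/2$, so the conclusions on uniqueness and non-uniqueness hold for that equation too.
\end{remark}

\subsection{Sharpness on continuum percolation clusters}

\begin{theorem}\label{thm3}
In \textup{(i)} and \textup{(ii)}, assume \ref{A} and $\overline D\ne\R^d$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $1\le\beta<2$, and suppose that $C^{-1}\delta^\beta\le\xi\le|a|\le C\delta^\beta$ on bounded sets. A subquadratic gauge is confining if and only if $I_\beta(\Phi)=\infty$.
\item If $\Phi$ is a gauge and $\Phi(\xi^{-1/2})$ is integrable over bounded subsets of $D$, then $\Phi$ is not confining.
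\item Let $\P$ be stationary and ergodic with $0<\P(\Omega_0)<1$, for instance the supercritical Boolean model. Then $\overline D\ne\R^d$ holds $\P_0$-almost surely. Suppose also that $a(x,\omega)=a(0,\omega-x)$ is measurable and satisfies \ref{A} almost surely, and that $\E_0[\xi(0)^{-\alpha'/2}]<\infty$ for some $\alpha>1$. Then $\P_0$-almost surely $s^{\alpha'}$ is not confining.
\end{enumerate}
\end{theorem}

Say that $H$ \emph{has growth} $g$ if it satisfies \ref{H} with $h(s)\asymp g(s)$ as $s\to\infty$.

\begin{cor}
Assume \ref{A} and let $f$ be uniformly continuous. If $H$ has growth $s^\alpha$ with $1<\alpha\le2$, then \eqref{hjb} has exactly one viscosity solution of linear growth. Under the hypotheses of Theorem \ref{thm3}(i), uniqueness in this class is decided as follows:
\[
\begin{array}{l|l|l}
\text{degeneracy}&\text{growth of }H&\text{uniqueness if and only if}\\\hline
1\le\beta<2&s^\alpha,\ \alpha>1&\alpha\le2\\
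\beta=1&s^2(\log\log s)^\gamma,\ \gamma\ge0&\gamma\le1\\
1<\beta<2&s^2(\log s)^\gamma,\ \gamma\ge0&\gamma\le1
\end{array}
\]
For $a=\rho^\beta I$ with $\beta\ge2$, uniqueness holds for every $H$ satisfying \ref{H}.
\end{cor}

\begin{proof}
Assumption \ref{H} depends only on the order of $h$ at infinity. For powers, take $\Phi(s)=s^{\alpha'}$. Otherwise take $\Phi(s)=s^2/l(s)$, where $l(s)$ is $(\log\log(s_0+s))^\gamma$ or $(\log(s_0+s))^\gamma$. For large $s_0$, both $s|l'|/l$ and $s^2|l''|/l$ are uniformly small, so $\Phi$ is a subquadratic gauge. The elementary bounds $h(\Phi(s)/s)\le\Phi(s)\le h(2\Phi(s)/s)$ give $h(s)\asymp s^2l(s)$. Now evaluate \eqref{test} and apply Theorems \ref{thm1}--\ref{thm3}.
\end{proof}

\begin{remark}\label{rem:hom}
Assumption (A2) of \cite{BMM2} requires a finite negative moment of a lower bound for $\xi(0)$, of order $\frac\alpha2\frac{1+\delta_0}{\alpha-1-\delta_0}$ with $\delta_0>0$. This order exceeds $\alpha'/2$. So, if $\P(\Omega_0)<1$, the hypotheses of \cite{BMM2} force \eqref{hjb} to have infinitely many regular solutions almost surely. This does not contradict the homogenization theorem there, which concerns the value function. By Theorem \ref{thm2}(i), that theorem is a statement about the minimal solution.
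\end{remark}

\subsection{Related literature and ideas of proof}

The closest work is \cite{BMM1}, from which we take the setting and the finite-energy function $(\log(1/\delta))^{1/4}$. Its Theorems 2.1 and 2.3 are not used in our proofs. It contains no comparison principle and no uniqueness theorem for \eqref{hjb}.

For the uncontrolled operator, the order of degeneracy that makes a boundary inaccessible is well understood. See Lehrb\"ack and Robinson \cite{LR} for Markov uniqueness on rough domains, and Nenciu and Nenciu \cite{NN} for stochastic completeness. The equivalence between conservativeness and uniqueness of bounded solutions of the linear equation goes back to Khas'minskii \cite{Kh}; see the survey \cite{Gr}. A version for fast diffusion equations is in \cite{GIM}. Theorem \ref{thm2} is an analogue for superlinear Bellman equations.

Uniqueness without boundary conditions for Bellman equations on smooth bounded domains is proved in \cite{BCR,CCR,PR}, under pointwise invariance conditions that hold uniformly over the controlled drifts. Here the drifts are unbounded, and $\delta$ need not satisfy any such condition. Zhu \cite{Zh} recently treated the Hamiltonian $b(x)|u_x|$ on a half-line, and obtained non-uniqueness by feeding in data at an endpoint that a bounded control can reach. In our setting no bounded control reaches the boundary. The special role of $\alpha=2$ at a nondegenerate boundary is classical \cite{LL}. We are not aware of an earlier form of the tests \eqref{test} for this problem.

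To prove Theorem \ref{thm1}, we use the finite-energy function as an obstacle. A penalization in the manner of Lewy and Stampacchia \cite{LeS} turns it into a potential of Evans type, with a pointwise lower bound and a gradient bound. We then compose the potential with a concave function. Both bounds lose powers, but the tests \eqref{test} are insensitive to these losses, so the result is sharp.

The proof of Theorem \ref{thm2} uses Bernstein's method for an interior gradient bound, as in \cite{LSU,LL}. It also uses the standard convexity device for comparison (see for example \cite{DL}). Attainment in Theorem \ref{thm3} is obtained from a flux of finite cost into the boundary. This is modelled on the flow criterion for transience \cite{LyS}, and uses no information on the derivatives of $a$ near the boundary.

\section{Proof of Theorem \ref{thm1}}

\subsection{Barrier estimates}

Let $\beta\in[1,2)$ be such that $|a|\le C\delta^\beta$ on bounded sets. The value $\beta=1$ is always allowed. Put
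\[
F_0=\big(\log(\e/\rho)\big)^{1/4}\quad\text{if }\beta=1,\qquad
F_0=\rho^{-(\beta-1)/4}\quad\text{if }1<\beta<2 .
\]

\begin{lemma}\label{lem:potential}
For each $R>0$ there are $V\in C^2(D)$ and $C<\infty$ such that $1+2V\ge F_0$ on $D\cap B_R$ and, on all of $D$,
\begin{equation}\label{potential}
V\ge0,\qquad\cL V\le V,\qquad\|\nabla V\|_a\le C\,\frac{|a|^{1/2}}{\xi}\,(1+V).
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: the obstacle.} Let $F=\chi F_0$, where $\chi\in C_c^\infty(\R^d;[0,1])$ equals $1$ on $B_R$. By \eqref{rho},
\[
F^2+\|\nabla F\|_a^2\le
\begin{cases}
C\delta^{-1}(\log(\e/\delta))^{-3/2},&\beta=1,\\
C\delta^{-(3-\beta)/2},&1<\beta<2 .
\end{cases}
\]
Summing over the layers $2^{-j-1}<\delta\le2^{-j}$ and using \eqref{layer}, we get
\[
\mathcal E:=\int_D\big(F^2+\|\nabla F\|_a^2\big)\dd x<\infty .
\]
We also have $F_0\le C/\rho$, $|\nabla F_0|\le CF_0/\rho$, $|\nabla^2F_0|\le CF_0/\rho^2$ and $|a|\le C\rho$. Since $\cL F=\chi\cL F_0+2\langle\nabla\chi,\nabla F_0\rangle_a+F_0\cL\chi$, there is $\Lambda$ with
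\begin{equation}\label{LF}
F+|\cL F|\le\Lambda\rho^{-1}(1+F).
\end{equation}

\textbf{Step 2: penalization.} Let $V_n$ minimize the strictly convex functional
\[
\int_{D_n}\Big(v^2+\|\nabla v\|_a^2+\Lambda\rho^{-1}\big((F-v)^+\big)^2\Big)\dd x
\]
over $v\in F+H_0^1(D_n)$. The competitor $v=F$ shows that the minimum is at most $\mathcal E$. The Euler--Lagrange equation is
\begin{equation}\label{EL}
V_n-\cL V_n=\Lambda\rho^{-1}(F-V_n)^+,
\end{equation}
so $V_n\ge0$ by the weak maximum principle.

Put $G=(F-1)/2$. On $\{V_n<G\}$, the right side of \eqref{EL} is at least $\frac12\Lambda\rho^{-1}(1+F)$, which is at least $G-\cL G$ by \eqref{LF}. Testing with $(G-V_n)^+\in H_0^1(D_n)$ shows that this function vanishes. Hence $F\le1+2V_n$.

The $V_n$ are bounded in $H^1_{\rm loc}(D)$. A subsequence converges to a weak solution $V\ge0$ of \eqref{EL} in $D$, with $F\le1+2V$. The right side is locally bounded, so $V$ is $C^1$. The right side is then locally Lipschitz, and Schauder theory gives $V\in C^2(D)$. Since $(F-V)^+\le1+V$,
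\begin{equation}\label{LV}
\cL V\le V,\qquad|\cL V|\le C\delta^{-1}(1+V).
\end{equation}

\textbf{Step 3: the gradient.} Let $\lambda$ bound both $|a|$ and the Lipschitz constant of $a$, so that $|a|\le\lambda\delta$. Fix $x\in D$, and for $|z|<1$ set
\[
r=\frac{\xi(x)}{2\lambda|a(x)|^{1/2}},\qquad y(z)=x+r\,a(x)^{1/2}z,\qquad
\tilde a(z)=a(x)^{-1/2}a(y(z))a(x)^{-1/2}.
\]
Then $|y(z)-x|\le\delta(x)/2$ and $r^2\le C\delta(x)$. The field $\tilde a$ has Lipschitz constant at most $1/2$ and $\tilde a(0)=I$, so $\frac12I\le\tilde a\le\frac32I$.

The positive function $\tilde V(z)=1+V(y(z))$ satisfies $\dv(\tilde a\nabla\tilde V)=r^2(\cL V)(y(z))$. By \eqref{LV}, this equals $g\tilde V$ with $|g|\le C$, uniformly in $x$. Harnack's inequality and the interior gradient estimate \cite[Theorems 8.20 and 8.32]{GT} give $|\nabla\tilde V(0)|\le C\tilde V(0)$. As $|\nabla\tilde V(0)|=r\|\nabla V(x)\|_a$, this proves \eqref{potential}.
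\end{proof}

\begin{lemma}\label{lem:barrier}
In each of the cases \textup{(i)--(iii)} of Theorem \ref{thm1}, and for each $R>0$, there is a nonnegative $\psi\in C^2(D)$ such that, on $D\cap B_R$,
\[
\cL\psi+h(\|\nabla\psi\|_a)\le C,\qquad\psi(x)\to\infty\ \text{ as }\delta(x)\to0 .
\]
\end{lemma}

\begin{proof}
In case (i), $h(s)\le k(1+s^2)$ for some $k>0$. Take $V$ from Lemma \ref{lem:potential} with $\beta=1$. Then $\psi=k^{-1}\log(1+V)$ satisfies $\cL\psi\le k^{-1}-k\|\nabla\psi\|_a^2$, as required. In case (iii), take $\psi=-\log\rho$. Both $\cL\psi$ and $\|\nabla\psi\|_a$ are bounded on $D\cap B_R$, by \eqref{rho}.

Consider case (ii). The quantity $r\Phi(S)/S-\Phi(r)$ is at most $\Phi(S)$ for $r\le S$, and at most $0$ for $r\ge S$. Thus $h(\Phi(S)/S)\le\Phi(S)$. Since $h(s)/s^2$ is nondecreasing by \eqref{conj},
\begin{equation}\label{hquad}
h(s)\le\frac{S^2}{\Phi(S)}\,s^2\qquad\text{whenever }0\le s\le\Phi(S)/S .
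\end{equation}
On $D\cap B_R$, Lemma \ref{lem:potential} gives $\|\nabla V\|_a\le C\delta^{-N}(1+V)$. It also bounds $\delta^{-1}$ by $C\exp((1+2V)^4)$ if $\beta=1$, and by $C(1+2V)^{4/(\beta-1)}$ otherwise. For $y\ge0$ put
\[
S(y)=\exp\big((2+y)^K\big)\quad\text{if }\beta=1,\qquad S(y)=(2+y)^K\quad\text{if }1<\beta<2 .
\]
Because $\Phi(S)/S\ge\Phi(1)S^{q-1}$ for $S\ge1$, we can fix $K$ so large that
\begin{equation}\label{gradS}
\|\nabla V\|_a\le\Phi(S(V))/S(V)\qquad\text{on }D\cap B_R .
\end{equation}

The function $\kappa(y)=S(y)^2/\Phi(S(y))$ is positive, continuous and nondecreasing. Define
\[
g(y)=\int_0^y\Big(1+\int_0^z\kappa\Big)^{-1}\dd z,\qquad\psi=g(V).
\]
Then $0<g'\le1$, $yg'(y)\le1/\kappa(0)$ and $g''=-\kappa(g')^2$. By \eqref{potential}, \eqref{hquad} and \eqref{gradS},
\[
\cL\psi\le\frac1{\kappa(0)}-\kappa(V)\|\nabla\psi\|_a^2\le\frac1{\kappa(0)}-h(\|\nabla\psi\|_a)
\qquad\text{on }D\cap B_R .
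\]
It remains to show that $g$ is unbounded. We have $g'(y)\ge C^{-1}((2+y)\kappa(y))^{-1}$. The substitution $s=S(y)$ turns $K\dd y/(2+y)$ into $\dd s/(s\log s)$ if $\beta=1$, and into $\dd s/s$ otherwise. So $\int_0^\infty g'$ is at least a positive multiple of a tail of $I_\beta(\Phi)$, which is infinite.
\end{proof}

\subsection{Concluding the proof of Theorem \ref{thm1}}

Consider cases (i)--(iii) and a controlled path from $x$. For an integer $R>|x|$, let
\[
G_R=\Big\{\tau<R,\ \sup_{t<\tau}|X_t|<R,\ \int_0^\tau\Phi(\|c_s\|_a)\dd s<R\Big\}.
\]
By \eqref{limit} and the bound $s\le C(1+\Phi(s))$, it suffices to prove $P(G_R)=0$ for all $R$.

Let $\theta$ be the first time at which $t$, $|X_t|$ or the accumulated cost reaches $R$. Take $\psi$ from Lemma \ref{lem:barrier}. Before $\theta\wedge\tau$, by \eqref{conj}, the drift of $\psi(X_t)$ is
\[
\cL\psi+\langle c_t,\nabla\psi\rangle_a\le C+\Phi(\|c_t\|_a).
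\]
It\^o's formula gives $E\psi(X_{\theta\wedge\tau_n})\le\psi(x)+(C+1)R$. On $G_R$ we have $\theta\wedge\tau_n=\tau_n$ and $\psi(X_{\tau_n})\to\infty$. Fatou's lemma yields $P(G_R)=0$.

For (iv), take $\psi=\log(1+V)$ with $\beta=1$ in Lemma \ref{lem:potential}. Then $\cL\psi\le1$, and on $D\cap B_R$,
\[
|a\nabla\psi|\le|a|^{1/2}\|\nabla\psi\|_a\le C|a|/\xi\le C .
\]
The drift of $\psi(X_t)$ is therefore at most $1+C|c_t|$. The same argument applies with the cost $\int|c_s|\dd s$. \qed

\section{Proof of Theorem \ref{thm2}}

\subsection{Classical solutions on interior domains}

It is convenient to use the drift $b=ac$ as a variable. Let $\ell(x,b)=\sup_p(p\cdot b-H(x,p))$, so that $L(x,c)=\ell(x,a(x)c)$. Taking conjugates in \ref{H} and using \eqref{gauge}, we get
\begin{equation}\label{Lgrowth}
C^{-1}\Phi(\|c\|_a)-A_0\le L(x,c)\le C\Phi(\|c\|_a)+A_0 .
\end{equation}
Let $K\subset D$ be compact and $y\in K$. A maximizer $p$ for $\ell(y,b)$ satisfies $H(y,p)\le p\cdot b+H(y,0)$. Hence $h(|p|)\le C_K(|p||b|+1)$, and Young's inequality gives $h(|p|)\le C_K(1+\Phi(|b|))$. By \ref{H},
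\begin{equation}\label{ellLip}
|\ell(x,b)-\ell(y,b)|\le C_K(1+\Phi(|b|))|x-y|\qquad(x,y\in K).
\end{equation}

For $k\in\N$ put $H_k(x,p)=\max_{|b|\le k}(p\cdot b-\ell(x,b))$, and let $H_\infty=H$. For finite $k$, $H_k$ is Lipschitz on $K\times\R^d$, and $-A_0\le H_k\le H_{k+1}\le H$. The subgradients of $H$ in $p$ are locally bounded. So $H_k=H$ on any given compact subset of $D\times\R^d$ once $k$ is large. We consider
\begin{equation}\label{hjbk}
\partial_tv=\cL v+H_k(x,\nabla v),\qquad k\in\N\cup\{\infty\}.
\end{equation}

Let $\Gamma_n=(\{0\}\times\overline{D_n})\cup([0,\infty)\times\partial D_n)$. We shall use the following \emph{elementary comparison}. Let $w$ and $v$ be a sub- and a supersolution of \eqref{hjbk} in $(0,T)\times D_n$, one of them of class $C^{1,2}$. If $\limsup(w-v)\le0$ at each point of $\Gamma_n\cap\{t<T\}$, then $w\le v$. Indeed, otherwise $w-v-\eps/(T'-t)$ has a positive interior maximum for some $T'<T$ and $\eps>0$. The two inequalities at that point give $\eps/(T'-t)^2\le0$, which is false.

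\begin{lemma}\label{lem:compact}
Let $\mathcal O\subset(0,\infty)\times D$ be open. A locally uniformly bounded family of $C^{1,2}$ solutions of \eqref{hjbk} in $\mathcal O$, with arbitrary values of $k$, is relatively compact in $C^{1,2}_{\rm loc}(\mathcal O)$.
\end{lemma}

\begin{proof}
It suffices to bound the gradients locally uniformly. The interior $W^{2,1}_r$ and Schauder estimates \cite[Chs.~IV and VII]{Li} then give the claim, since the $H_k$ are locally Lipschitz uniformly in $k$.

Fix a ball $\mathcal B\Subset\mathcal O$ on which $|v|\le M$, and a nonzero cutoff $\zeta\in C_c^\infty(\mathcal B;[0,1])$. The constants $C$ and $\nu>0$ below do not depend on $v$ or $k$.

The function $g=H_k(x,\nabla v)$ is locally Lipschitz in $x$, locally uniformly in $t$. Difference quotients and the interior estimates show that $\nabla v\in W^{2,1}_{r,\rm loc}$ for all $r<\infty$. At each point choose a maximizer $b$ for $H_k(x,\nabla v)$, and put
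\[
Z=1+\Phi(|b|),\qquad\cP=\partial_t-\cL-b\cdot\nabla .
\]
The maximizers are locally bounded, with a bound that may depend on $v$. By \eqref{ellLip},
\[
g(t,y)-g(t,x)\ge b\cdot\big(\nabla v(t,y)-\nabla v(t,x)\big)-CZ|y-x| ,
\]
with $b$ and $Z$ taken at $(t,x)$. Hence $|\nabla g-\nabla^2v\,b|\le CZ$ almost everywhere in $\mathcal B$.

Let $W=1+|\nabla v|^2$. Differentiating \eqref{hjbk} and using the ellipticity of $a$ on $\mathcal B$, we obtain almost everywhere
\[
\cP W\le-\nu|\nabla^2v|^2+CW^{1/2}|\nabla^2v|+CW+CW^{1/2}Z\le CW+CW^{1/2}Z .
\]
Also $\cP v=-\ell(x,b)\le C-\nu Z$. Let $\gamma(v)=-\frac13\log(M+1-v)$. Then $\gamma''=3(\gamma')^2$, and $\gamma'$ lies between two positive constants. On $\{\zeta>0\}$ put
\[
Y=\log W+\gamma(v)+q'\log\zeta .
\]
Since $\nabla\log W=\nabla Y-\gamma'\nabla v-q'\nabla\zeta/\zeta$, we have, after decreasing $\nu$,
\begin{align*}
\cP\log W&=\frac{\cP W}W+\|\nabla\log W\|_a^2
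\le CW^{-1/2}Z+2(\gamma')^2\|\nabla v\|_a^2+C|\nabla Y|^2+C\zeta^{-2},\\
\cP\gamma(v)&\le C-2\nu Z-3(\gamma')^2\|\nabla v\|_a^2,\\
\cP(q'\log\zeta)&\le C\zeta^{-2}+C|b|\zeta^{-1}\le\nu Z+C\zeta^{-q'} .
\end{align*}
The last step uses Young's inequality, \eqref{conj} and $q'\ge2$. Adding these bounds gives
\begin{equation}\label{bern}
\partial_tY-\cL Y\le b\cdot\nabla Y+C|\nabla Y|^2+\big(C\zeta^{-q'}-C^{-1}W\big)+\big(CW^{-1/2}-\nu\big)Z .
\end{equation}

The function $Y$ attains its maximum at some $(t_0,x_0)\in\{\zeta>0\}$. Its gradient is continuous and vanishes there. Suppose that $\zeta^{q'}W$ exceeds a sufficiently large constant at this point. Then \eqref{bern} gives $\partial_tY-\cL Y\le-1$ almost everywhere nearby. For small $\eps$, the function $Y-\eps(|t-t_0|^2+|x-x_0|^2)$ is then a strong subsolution of $\partial_t-\cL$ with a strict interior maximum. This contradicts the weak maximum principle in $W^{2,1}_{d+1}$ \cite[Theorem 7.1]{Li}. Thus $\zeta^{q'}W\le C$ at $(t_0,x_0)$. Since $\gamma(v)$ is bounded, $\zeta^{q'}W\le C$ on $\mathcal B$.
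\end{proof}

\begin{lemma}\label{lem:dirichlet}
For $g\in C([0,\infty)\times\overline{D_n})$ there is a classical solution $S_n[g]$ of the equation in \eqref{hjb} on $(0,\infty)\times D_n$, with $\liminf S_n[g]\ge g$ at every point of $\Gamma_n$. For every $T>0$, the following hold on $(0,T)\times D_n$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $w\le S_n[g]$ for each subsolution $w$ with $\limsup w\le g$ on $\Gamma_n\cap\{t<T\}$.
\item $S_n[g]\le v$ for each supersolution $v$ with $\liminf v\ge g$ on $\Gamma_n\cap\{t<T\}$.
\end{enumerate}
Moreover, $S_n[g]$ is the increasing limit of classical solutions $v_k$ of \eqref{hjbk}, $k\in\N$, which are continuous up to $\Gamma_n$ and equal to $g$ there.
\end{lemma}

\begin{proof}
For finite $k$, equation \eqref{hjbk} is uniformly parabolic on $D_n$ and has a globally Lipschitz nonlinearity. If $g$ is smooth, $v_k$ is obtained from the linear $W^{2,1}_r$ theory \cite[Theorem IV.9.1]{LSU} by contraction on successive time intervals of fixed length. It is $C^{1,2}$ inside by Schauder theory. If $g$ is continuous, approximate it locally uniformly by smooth data. The solutions converge uniformly on bounded time intervals by elementary comparison, and in $C^{1,2}_{\rm loc}$ by Lemma \ref{lem:compact}.

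Elementary comparison also gives $v_k\le v_{k+1}$, and $|v_k|\le\sup_{[0,T]\times D_n}|g|+A_0T$ for $t\le T$. By Lemma \ref{lem:compact}, $S_n[g]=\lim_kv_k$ is a classical solution. The boundary inequality follows from $S_n[g]\ge v_1$, and it implies (a) by elementary comparison. Each $v_k$ is a classical subsolution of the untruncated equation, which gives (b).
\end{proof}

\begin{lemma}\label{lem:feedback}
Let $O\subset D$ be open, and let $v$ be a classical solution of \eqref{hjbk} in $(0,\infty)\times O$. Fix $t,\eps>0$ and $x\in O$. There is a feedback control with $|a(X_s)c_s|\le k$, defined up to the time $\theta\le t$ at which $(t-s,X_s)$ has left all compact subsets of $(0,t]\times O$, with the following property. There are stopping times $\theta_j<\theta$, increasing to $\theta$, such that
\begin{equation}\label{verif}
v(t,x)\le E\Big[v(t-\theta_j,X_{\theta_j})-\int_0^{\theta_j}L(X_s,c_s)\dd s\Big]+\eps t .
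\end{equation}
\end{lemma}

\begin{proof}
A maximizer $b$ for $H_k(\cdot,\nabla v)$ at one point satisfies $b\cdot\nabla v-\ell(\cdot,b)\ge H_k(\cdot,\nabla v)-\eps$ in a neighbourhood of that point. The left side is concave in $b$. A partition of unity therefore gives a smooth field $\hat b$ with $|\hat b|\le k$ which satisfies this inequality everywhere.

Solve \eqref{sde} with $c_s=a(X_s)^{-1}\hat b(t-s,X_s)$; the coefficients are locally Lipschitz. The drift of $v(t-s,X_s)$ is $\hat b\cdot\nabla v-H_k\ge L-\eps$. Apply It\^o's formula up to the exit times $\theta_j$ of a compact exhaustion.
\end{proof}

\subsection{The model equation}\label{sec:model}

For $A>0$, consider
\begin{equation}\label{model}
\partial_tz=\cL z+A\,h(\|\nabla z\|_a).
\end{equation}
Its Hamiltonian satisfies \ref{H}. This follows from \eqref{conj}, because $\|p\|_{a(x)}\le(1+C_K|x-y|)\|p\|_{a(y)}$ on compact sets $K\subset D$. Its Lagrangian $A\Phi(\|c\|_a/A)$ lies between two positive multiples of $\Phi(\|c\|_a)$. In this subsection, $S_n$ and $L$ refer to \eqref{model}.

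For $M>0$ let $z_n^M=S_n[Mt]$. By Lemma \ref{lem:dirichlet}, $0\le z_n^M\le Mt$, so $z_n^M$ extends continuously to $\Gamma_n$ with the values $Mt$. Part (a) of that lemma gives $z_{n+1}^M\le z_n^M$ on $D_n$. Hence
\[
z^M=\lim_{n\to\infty}z_n^M
\]
exists. By Lemma \ref{lem:compact}, it is a classical solution of \eqref{model} in $(0,\infty)\times D$.

\begin{lemma}\label{lem:hit}
Let $z\ge0$ be a classical solution of \eqref{model} in $(0,\infty)\times D$. Suppose that $z$ is bounded on $(0,t]\times D$, and that $z(s,\cdot)\to0$ locally uniformly in $D$ as $s\downarrow0$. If $z(t,x)>0$, there is a controlled path from $x$ with $E\int_0^\tau\Phi(\|c_s\|_a)\dd s<\infty$ and $P(\tau\le t)>0$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:feedback} with $O=D$, $k=\infty$ and $\eps t<z(t,x)$. By \eqref{verif} and monotone convergence, $E\int_0^\theta\Phi(\|c_s\|_a)\dd s<\infty$. As in \eqref{limit}, $X_s$ has a limit in $\overline D$ as $s\uparrow\theta$.

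Where the limit lies on $\partial D$, set $\tau=\theta$. Elsewhere the path stays in a compact subset of $D$, so $\theta=t$ and $\int_0^t|c_s|\dd s<\infty$. There we continue with $c=0$ up to the lifetime $\tau>t$. This defines a controlled path of finite expected cost.

If $P(\tau\le t)=0$, then $z(t-\theta_j,X_{\theta_j})\to0$ almost surely. Bounded convergence in \eqref{verif} then gives $z(t,x)\le\eps t$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:max}
Let $\Phi$ be confining. If $w$ is a subsolution of \eqref{model} on $[0,T)\times D$ which is bounded above and has $w(0,\cdot)\le0$, then $w\le0$.
\end{lemma}

\begin{proof}
Let $w\le N$ with $N>0$. Choose $g_n\in C^\infty(\R^d;[0,N])$ equal to $0$ on $D_{n-1}$ and to $N$ outside $D_n$. For $n>m$ we have $g_n\le g_m$, and $g_m+C_mt$ is a supersolution if $C_m$ is large. Lemma \ref{lem:dirichlet} gives
\[
0\le S_n[g_n]\le\min\{N,\,g_m+C_mt\},\qquad w\le S_n[g_n]\quad\text{for }t<T .
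\]
By Lemma \ref{lem:compact}, a subsequence converges to a bounded classical solution $z\ge0$, with $z\ge w$ for $t<T$ and $z\le C_mt$ on $D_{m-1}$. Since $\Phi$ is confining, Lemma \ref{lem:hit} forces $z=0$.
\end{proof}

\begin{lemma}\label{lem:large}
If $\Phi$ is not confining, then $\sup_Dz^M(T,\cdot)\to\infty$ as $M\to\infty$, for every $T>0$.
\end{lemma}

\begin{proof}
Some controlled path has finite lifetime and finite cost with positive probability. By countable additivity, there are $s\ge0$ and $N,n_0\in\N$ such that
\[
G=\Big\{s<\tau_{n_0},\ \tau<s+T/2,\ \int_0^\tau\Phi(\|c_r\|_a)\dd r<N\Big\}
\]
has positive probability. For $n\ge n_0$, let $\theta$ be the minimum of $\tau_n$, of $s+T/2$, and of the time at which the accumulated cost reaches $N$.

On $\{s<\theta\}$, the process
\[
z_n^M(s+T-r,X_r)-\int_s^rL(X_{r'},c_{r'})\dd r',\qquad s\le r\le\theta,
\]
is bounded and continuous. Its drift for $r<\theta$ is nonpositive, by the definition of $L$. Stopped at $\theta$, it is therefore a supermartingale. On $G$ we have $\theta=\tau_n>s$, so $z_n^M(s+T-\theta,X_\theta)\ge MT/2$. Since $z_n^M\ge0$,
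\[
E\big[z_n^M(T,X_s);\,s<\tau_n\big]\ge\tfrac12MT\,P(G)-CN ,
\]
with $C$ independent of $n$ and $M$. By bounded convergence, the limit of the left side as $n\to\infty$ is at most $\sup_Dz^M(T,\cdot)$.
\end{proof}

\subsection{Concluding the proof of Theorem \ref{thm2}}

From here on, $S_n$ and $L$ refer to the given Hamiltonian $H$.

\medskip\noindent\textbf{Step 1: a family of regular solutions.}
Choose mollifications $f_j$ of $f$ with $|f_j-f|\le1/j$ and with bounded first and second derivatives. Put
\[
C_j=j+A_0+\sup_D\big(|\cL f_j|+|H(\cdot,\nabla f_j)|\big),\qquad
\phi_j^\pm=f_j\pm(1/j+C_jt),\qquad\underline u=\sup_j\phi_j^- .
\]
Each $\phi_j^+$ is a supersolution, each $\phi_j^-$ is a subsolution, and $\underline u\le f\le\phi_j^+$. For $t>0$, the supremum defining $\underline u$ is locally a finite maximum. Also $f-\underline u\le2/j+C_jt$ for all $j$. So $\underline u$ is continuous and $\underline u(0,\cdot)=f$.

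For $M\ge0$ let $U_n^M=S_n[\underline u+Mt]$. Lemma \ref{lem:dirichlet} gives $\phi_j^-\le U_n^M\le\phi_j^++Mt$. By Lemma \ref{lem:compact}, a subsequence converges to a classical solution $U^M$ in $(0,\infty)\times D$, and
\[
|U^M-f|\le2/j+(C_j+M)t\qquad\text{for all }j .
\]
Thus $U^M$ is a regular solution. Write $U=U^0$.

\medskip\noindent\textbf{Step 2: $U$ is the value function.}
Let $c\in\mathbf C_t$, extended by zero after time $t$. By Theorem \ref{thm1}(i), $\tau=\infty$. It\^o's formula and the definition of $L$ give, with $\theta_n=\tau_n\wedge(t-1/n)$ and $n$ large,
\[
U(t,x)\ge E\Big[U(t-\theta_n,X_{\theta_n})-\int_0^{\theta_n}L(X_s,c_s)\dd s\Big].
\]
Here $U$ has linear growth, $E\sup_{s\le t}|X_s|<\infty$ and $L\ge-A_0$. Dominated and monotone convergence give $U\ge u$.

Conversely, let $v_k\uparrow U_n^0$ be as in Lemma \ref{lem:dirichlet}. Apply Lemma \ref{lem:feedback} to $v_k$ with $O=D_n$. The control is bounded, and $(t-s,X_s)$ converges to a point of $\Gamma_n$ as $s\uparrow\theta$. Hence
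\[
v_k(t,x)\le E\Big[\underline u(t-\theta,X_\theta)-\int_0^\theta L(X_s,c_s)\dd s\Big]+\eps t .
\]
Continue with $c=0$ after $\theta$, which gives a control in $\mathbf C_t$. It\^o's formula for $f_j$ and the bound $L(\cdot,0)\le A_0$ yield
\[
E\Big[f(X_t)-\int_\theta^tL(X_s,0)\dd s\,\Big|\,\mathcal F_\theta\Big]\ge\phi_j^-(t-\theta,X_\theta)\qquad\text{for all }j .
\]
Therefore $v_k\le u+\eps t$. Letting $\eps\to0$, $k\to\infty$ and $n\to\infty$ gives $U\le u$.

\medskip\noindent\textbf{Step 3: minimality.}
Let $v$ be a supersolution of linear growth with $v(0,\cdot)\ge f$. Choose $\nu$ with $\cL\langle x\rangle^2\le\nu\langle x\rangle^2$. Since $H\ge-A_0\ge(\partial_t-\cL)\phi_j^-$, the function
\[
\phi_j^--v-\eps\e^{\nu t}\langle x\rangle^2
\]
is a subsolution of $\partial_tw=\cL w$. It is bounded above, and nonpositive at $t=0$. It is also a subsolution of \eqref{model} for the gauge $s^2$, which is confining. By Lemma \ref{lem:max} it is nonpositive. Letting $\eps\to0$ and taking the supremum over $j$, we get $v\ge\underline u$. Lemma \ref{lem:dirichlet}(b) now gives $v\ge U_n^0$, and so $v\ge U$. This proves (i).

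\medskip\noindent\textbf{Step 4: comparison.}
Let $\Phi$ be confining. We first find $K,K'$ such that \emph{every} subsolution $w$ of linear growth with $w(0,\cdot)\le f$ satisfies
\begin{equation}\label{universal}
w\le K\langle x\rangle+K't .
\end{equation}
With $A=3^{q'}A_0$, we have $H(x,p_1+p_2+p_3)\le A_0+A\sum_ih(\|p_i\|_a)$. Choose $K$ with $f\le K\langle x\rangle$, and let
\[
K'=A_0+\sup_D\big(K|\cL\langle x\rangle|+Ah(K\|\nabla\langle x\rangle\|_a)\big).
\]
For $0<\eps\le1$ and $\nu>0$, put $\Theta=\eps\e^{\nu(t-T)}\langle x\rangle^q$. Convexity of $h$, \eqref{conj} and the identity $(q-1)q'=q$ give
\[
h(\|\nabla\Theta\|_a)\le\eps\e^{\nu(t-T)}h(C\langle x\rangle^{q-1})\le C\Theta .
\]
Also $|\cL\Theta|\le C\Theta$, and these constants do not depend on $\eps$ or $\nu$. So $\Theta$ is a supersolution of \eqref{model} for large $\nu$. It follows that $w-K\langle x\rangle-K't-\Theta$ is a subsolution of \eqref{model}. It is bounded above because $q>1$. Lemma \ref{lem:max} and the limit $\eps\to0$ prove \eqref{universal}.

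Given such a $w$ and $\eta\in(0,1)$, put $w_\eta=U+(w-U)/\eta$. If $w_\eta-\phi$ has a local maximum at some point, then so does $w-((1-\eta)U+\eta\phi)$. By convexity of $H$, at that point
\[
(1-\eta)(\partial_t-\cL)U+\eta(\partial_t-\cL)\phi\le(1-\eta)H(x,\nabla U)+\eta H(x,\nabla\phi).
\]
Since $U$ is a classical solution, $w_\eta$ is a subsolution. It has linear growth, and $w_\eta(0,\cdot)\le f$. By \eqref{universal},
\[
w-U\le\eta\,(K\langle x\rangle+K't-U).
\]
Letting $\eta\to0$ proves (ii).

\medskip\noindent\textbf{Step 5: non-uniqueness.}
Suppose that $\Phi$ is not confining, and now take $A=2^{-q'}A_0^{-1}$ in \eqref{model}. Since $\nabla f_1$ is bounded, \eqref{conj} gives
\[
H(x,p+\nabla f_1)\ge Ah(\|p\|_a)-C'
\]
for some $C'\ge0$. Hence $U_n^M-\phi_1^-+C't$ is a supersolution of \eqref{model}, and its lower limit on $\Gamma_n$ is at least $Mt$. By Lemma \ref{lem:dirichlet}(b) for \eqref{model}, it dominates $z_n^M$. In the limit,
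\[
U^M\ge\phi_1^--C't+z^M .
\]
The numbers $\sup_D(U^M(T/2,\cdot)-f)$ are finite, and they tend to infinity with $M$ by Lemma \ref{lem:large}. So infinitely many of the $U^M$ are distinct on $(0,T)\times D$.

Finally, choose $M$ with $z^M(T/2,\cdot)\not\equiv0$. We have $z^M\ge0$ and $\partial_tz^M\ge\cL z^M$, and $D$ is connected. The strong maximum principle gives $z^M(T,x)>0$ for every $x\in D$. Lemma \ref{lem:hit} completes the proof of (iii). \qed

\section{Proof of Theorem \ref{thm3}}

\subsection{A flux criterion for attainment}

In the next lemma, $m$ plays the role of the occupation density of controlled particles. They are created at rate $\dv J$ and leave through the boundary.

\begin{lemma}\label{lem:flux}
Let $m\in C^1(D;[0,\infty))$ and $J\in C^1(D;\R^d)$. Suppose that $J=0$ on $\{m=0\}$, and that $\dv J$ is nonnegative and not identically zero. Put $c=(a^{-1}J+\nabla m)/m$ on $\{m>0\}$, and $c=0$ elsewhere. If
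\[
\int_Dm\,\big(1+\Phi(\|c\|_a)\big)\dd x<\infty,
\]
then $\Phi$ is not confining.
\end{lemma}

\begin{proof}
Suppose that $\Phi$ is confining, and take $A=1$ in Section \ref{sec:model}. By Lemma \ref{lem:hit}, $z^M=0$. So the functions $v_n=Mt-z_n^M\ge0$, which vanish continuously on $\Gamma_n$, converge pointwise to $Mt$. By \eqref{model} and \eqref{conj},
\begin{equation}\label{fluxineq}
\partial_tv_n\le\cL v_n+\langle c,\nabla v_n\rangle_a+M+\Phi(\|c\|_a).
\end{equation}
Let $\Xi$ be smooth and convex, with $0\le\Xi'\le1$ and $\Xi=0$ in a neighbourhood of $(-\infty,0]$. The function $v=\Xi(v_n)$, restricted to $t\le1$, has compact support in $(0,1]\times D_n$. Extended by zero, it satisfies \eqref{fluxineq} in $(0,1]\times D$.

Since $\nabla m=0$ on $\{m=0\}$, we have $mac=J+a\nabla m$ everywhere. Integrating by parts,
\[
\int_Dm\big(\cL v+\langle c,\nabla v\rangle_a\big)\dd x=\int_DJ\cdot\nabla v\dd x=-\int_Dv\,\dv J\dd x .
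\]
Multiply \eqref{fluxineq} for $v$ by $m$ and integrate over $(0,1)\times D$. This gives
\[
\int_Dm\,v(1,\cdot)\dd x+\int_0^1\!\!\int_Dv\,\dv J\dd x\dd t\le M\int_Dm\dd x+\int_Dm\,\Phi(\|c\|_a)\dd x .
\]
Let $\Xi(s)\to s^+$ and then $n\to\infty$, using Fatou's lemma. The terms $M\int_Dm$ cancel, and we obtain
\[
\frac M2\int_D\dv J\dd x\le\int_Dm\,\Phi(\|c\|_a)\dd x .
\]
This is false for large $M$.
\end{proof}

\subsection{Construction of the flux}

\begin{lemma}\label{lem:point}
If $\overline D\ne\R^d$, there are $y\in\omega\cap D$, $x_*\in\partial D$ and $r_0\in(0,\frac18)$ such that
\[
D\cap B_{2r_0}(x_*)=B_{1/2}(y)\cap B_{2r_0}(x_*).
\]
\end{lemma}

\begin{proof}
The set $D$ is the union of the balls $B_{1/2}(y)$ with $y\in\omega\cap D$. Let $\mathcal N$ be the set of points lying on two distinct boundary spheres. It is a countable union of points and $(d-2)$-spheres, so its projection onto any hyperplane has zero $(d-1)$-dimensional measure.

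Choose a small ball in $D$ and a translate of it in $\R^d\setminus\overline D$. One of the parallel segments joining corresponding points misses $\mathcal N$. It meets $\partial D$ at a point $x_*$, which lies in the closure of exactly one of the balls forming $D$. Local finiteness gives $r_0$.
\end{proof}

\noindent\textbf{Proof of (i) and (ii).}
Translate so that $y=0$ in Lemma \ref{lem:point}, and let $O=B_{r_0}(x_*)$. For $x\in D\cap O$, the point $x/(2|x|)$ lies in $B_{2r_0}(x_*)\setminus D$. Hence
\[
\delta(x)=r:=\tfrac12-|x|\qquad\text{on }D\cap O .
\]
Take $\chi\in C_c^\infty(O;[0,1])$ equal to $1$ near $x_*$. Let $\eta\ge0$ be a nonzero smooth function on the unit sphere, supported in a small cap around $2x_*$. Let $j$ be smooth and nondecreasing, with $j=0$ on $[0,\frac12-r_1]$ and $j(\frac12)=1$. Define
\[
J(x)=\eta(x/|x|)\,j(|x|)\,\frac x{|x|^d}\quad\text{on }B_{1/2}(0),\qquad J=0\quad\text{on the rest of }D .
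\]
If the cap and $r_1>0$ are small, the closure of $\{J\ne0\}$ lies in the interior of $\{\chi=1\}$. Then $J$ is bounded and smooth on $D$. Its divergence equals $\eta j'|x|^{1-d}$ on $B_{1/2}(0)$ and vanishes elsewhere, so it is nonnegative and not identically zero.

For a smooth positive function $\mu$ on $(0,r_0]$, let $m=\chi^k\mu(r)$ on $D\cap O$ and $m=0$ elsewhere, where $k\ge Q$ is an integer. On $\{m>0\}$,
\[
\|c\|_a\le\frac C\chi+C\,\frac{\xi^{-1/2}+|a|^{1/2}|\mu'|}{\mu}.
\]
By \eqref{gauge}, $\chi^k\Phi(C/\chi)$ is bounded. Lemma \ref{lem:flux} therefore shows that $\Phi$ is not confining as soon as
\begin{equation}\label{criterion}
\int_{D\cap O}\mu\,\bigg[1+\Phi\Big(\frac{\xi^{-1/2}+|a|^{1/2}|\mu'|}{\mu}\Big)\bigg]\dd x<\infty .
\end{equation}
The choice $\mu=1$ proves (ii).

For (i), the case $I_\beta(\Phi)=\infty$ is Theorem \ref{thm1}(ii). Suppose that $I_\beta(\Phi)<\infty$, and take $\mu(r)=\int_r^1s^{-\beta}\dd s$. This function is integrable because $\beta<2$. The argument of $\Phi$ in \eqref{criterion} is at most $Cs(r)$, where $s(r)=r^{-\beta/2}/\mu(r)$. Let $\varphi(s)=\Phi(s)/s^2$, which is nonincreasing. In polar coordinates, it remains to bound
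\begin{equation}\label{last}
\int_0^{r_0}\mu(r)\,\Phi(s(r))\dd r=\int_0^{r_0}\varphi(s(r))\,\frac{|\mu'(r)|}{\mu(r)}\dd r .
\end{equation}
If $\beta=1$, then $s(r)=\e^{\mu/2}/\mu\ge\e^{\mu/4}$ for small $r$. The part of \eqref{last} near $r=0$ is then at most
\[
\int^\infty\varphi(\e^{\mu/4})\,\frac{\mathrm d\mu}\mu=\int^\infty\frac{\Phi(s)}{s^3\log s}\dd s<\infty .
\]
If $1<\beta<2$, then $\mu\le Cr^{1-\beta}$. So $s(r)\ge C^{-1}r^{\beta/2-1}\ge\mu^\nu$ for some $\nu>0$ and all small $r$. The part of \eqref{last} near $r=0$ is then at most
\[
\int^\infty\varphi(\mu^\nu)\,\frac{\mathrm d\mu}\mu=\frac1\nu\int^\infty\frac{\Phi(s)}{s^3}\dd s<\infty .
\]
This proves \eqref{criterion}, and hence (i). \qed

\subsection{Verification for stationary percolation models}

We prove (iii). In the Boolean model the origin is uncovered with positive probability. So $0<\P(\Omega_0)<1$ in the supercritical phase.

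In general, the event $\{\overline{\mathcal C_\infty}=\R^d\}$ is translation invariant, so it has probability $0$ or $1$. The boundary of the cluster is Lebesgue null. If the event had probability $1$, Fubini's theorem and stationarity would give
\[
\P(\Omega_0)=\E\big|\mathcal C_\infty\cap[0,1]^d\big|=1,
\]
contrary to the hypothesis. Hence $\overline D\ne\R^d$ almost surely.

Stationarity also gives, for every $R$,
\[
\E\int_{\mathcal C_\infty\cap B_R}\xi(x)^{-\alpha'/2}\dd x=|B_R|\,\P(\Omega_0)\,\E_0\big[\xi(0)^{-\alpha'/2}\big]<\infty .
\]
So the hypothesis of (ii) holds for $\Phi(s)=s^{\alpha'}$ almost surely under $\P$, and therefore under $\P_0$. \qed

\end{document}
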